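# A Short Proof for Truthful Surveys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lambert and Shoham gave a budget-balanced mechanism for $n\ge2$ risk-neutral agents whose only Nash equilibrium has each agent sample from a prescribed distribution with positive density on an interval. We give a short proof of this theorem, allowing arbitrary mixed strategies and a different distribution for each agent. Existence and uniqueness both follow from a one-line identity, which shows that an agent can take either side of a bet on the reports of the others. We then derive the accuracy guarantees of their two survey mechanisms.

## 1 Introduction

A surveyor who cannot verify opinions can still pay respondents by comparing their answers. Miller et al. [1] and Prelec [2] do so under a common prior. Lambert and Shoham [3] ask only that the answers be representative of the population. Their survey mechanisms rest on one main theorem, restated below as Theorem 1: a certain zero-sum game forces each player to draw her report from a prescribed distribution.

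The difficulty lies in uniqueness. The proof in [3] computes the payoff of a pure report against the unknown equilibrium distributions. As these may be irregular, it works with Stieltjes integrals and integrates by parts using a theorem of Hewitt [4]. It then finds a profitable report by comparing the supremum of a possibly discontinuous function with its mean, with a monotonicity argument to exclude exceptions on a null set. Existence takes a separate calculation.

Similar questions arise for contests. After a change of variable, the game is strategically equivalent to an all-pay auction with equally spaced prizes. Baye et al. [5] and Barut and Kovenock [6] characterize the equilibria of all-pay auctions with one and with several prizes, by studying the atoms and supports of the strategies. Hulko and Whitmeyer [7] perturb densities in a related contest, after treating atoms separately. Zero-sum games with a prescribed unique solution go back to Glicksberg and Gross [8]. For finitely many reports, Whitmeyer [9, Section 1.2] pins down report frequencies with explicit zero-sum side bets, which is close in spirit to our argument.

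We compute the payoff of a *continuous deviation of our own choosing* against a fixed report. Ties then have probability zero, and the computation takes one line. The deviations come in pairs with opposite payoffs, so the equilibrium inequalities become equalities at once. The unknown strategies appear only through expectations of continuous functions. We therefore need no integration by parts, no search for a profitable report, and no preliminary analysis of atoms or supports.

Several ingredients come from [3]: the passage to quantiles, the splitting of payments into pairwise terms, and the use of budget balance to rule out positive equilibrium payoffs. Our identity (2) is the continuous case of their equation (3) with the two players exchanged, and we prove it directly. The simplification comes from applying it to the deviating agent instead of her opponents.

Section 2 fixes the model, and Section 3 proves the main theorem. Section 4 derives the survey results, and Section 5 concludes.

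## 2 Model

We use the setting of [3]. There are $n\ge2$ agents, and each submits a report $r_i$ in an interval $\mathcal I=[a,b]$. A mechanism pays agent $i$ the amount $\Pi_i(r_1,\dots,r_n)$, and agents maximize their expected payment. We identify a strategy with the ex-ante distribution of the report, which may be any Borel probability distribution on $\mathcal I$. In a Nash equilibrium, the reports are independent and no agent gains by changing her strategy.

Call a cumulative distribution function *regular* if it has a positive density on $\mathcal I$. It is then a continuous increasing bijection from $\mathcal I$ onto $[0,1]$. In a survey, the opinions of the sampled individuals are independent draws from a regular population distribution $F$, which the surveyor does not know. As in the proofs of [3], expectations over opinions are taken under $F$.

Four properties are of interest.

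**Budget balance.** The payments sum to zero at every profile of reports.

**Anonymity.** Permuting the reports permutes the payments in the same way.

**Accuracy.** The profile in which every report has distribution $F$ is a Nash equilibrium.

**Strong accuracy.** That profile is the only Nash equilibrium.

## 3 Generating random values

### 3.1 The mechanism and its equilibrium

Let $F_1,\dots,F_n$ be regular and commonly known, and call $u_i=F_i(r_i)$ the *quantile* of agent $i$. The *random generator mechanism* of [3] pays

$$
\Pi_i=\frac{|\{j: u_i<u_j\}|-|\{j: u_i>u_j\}|}{n-1}+2u_i-\frac{2}{n-1}\sum_{j\ne i}u_j .
$$

Equivalently, with $\operatorname{sgn}0=0$,

$$
\Pi_i=\frac1{n-1}\sum_{j\ne i}K(u_i,u_j),\qquad K(u,v)=\operatorname{sgn}(v-u)+2(u-v). \tag{1}
$$

Note that $K(u,v)=-K(v,u)$.

**Theorem 1 (Lambert and Shoham).** *For $n\ge2$ and regular $F_1,\dots,F_n$, the following hold for the random generator mechanism.*

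1. *It is budget-balanced.*
2. *It is anonymous when $F_1=\dots=F_n$.*
3. *Every payment lies in $[-1,1]$.*
4. *It has exactly one Nash equilibrium, in which the report of each agent $i$ has distribution $F_i$.*

*Proof.* Items 1–3 can be read off (1); the appendix records the details. For item 4, since each $F_i$ is a bijection, we may let the agents choose their quantiles. The report $r_i$ has distribution $F_i$ exactly when $u_i$ is uniform on $[0,1]$.

Call $\varphi:[0,1]\to\mathbb R$ a *test function* if it is 1-Lipschitz and $\varphi(0)=\varphi(1)=0$. Then $u+\varphi(u)$ is a continuous distribution function on $[0,1]$. Let $W_\varphi$ be a draw from it. Its mean is $\int_0^1(1-u-\varphi(u))\,du=\frac12-\int_0^1\varphi$, and it has no atoms. Hence, for every $v\in[0,1]$,

$$
\mathbb E\,K(W_\varphi,v)=\bigl[2(v+\varphi(v))-1\bigr]+2\Bigl[\tfrac12-\int_0^1\varphi-v\Bigr]=2\Bigl(\varphi(v)-\int_0^1\varphi\Bigr). \tag{2}
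$$

*Existence.* Take $\varphi=0$. By (2) and antisymmetry, every report earns zero in expectation against uniform opponents. So the uniform profile is an equilibrium.

*Uniqueness.* Let $U_1,\dots,U_n$ be the quantiles in any equilibrium. Fix a test function $\varphi$ and put $e_j=\mathbb E\,\varphi(U_j)-\int_0^1\varphi$. Agent $i$ could switch to an independent draw of either $W_\varphi$ or $W_{-\varphi}$. By (1) and (2), her equilibrium payoff therefore satisfies

$$
\mathbb E\,\Pi_i\ \ge\ \frac{2}{n-1}\,\Bigl|\sum_{j\ne i}e_j\Bigr| . \tag{3}
$$

The left sides sum to zero by budget balance, so $\sum_{j\ne i}e_j=0$ for every $i$. Thus every $e_i$ equals the total $\sum_j e_j$, and then $(n-1)e_i=0$. We have shown that

$$
\mathbb E\,\varphi(U_i)=\int_0^1\varphi\qquad\text{for every agent } i \text{ and every test function }\varphi .
$$

For $0<t\le1$, apply this to $\varphi(u)=\min\{\varepsilon,\,u,\,\max(t-u,0)\}$. As $\varepsilon\downarrow0$, the function $\varphi/\varepsilon$ increases to the indicator of $(0,t)$, so monotone convergence gives $\Pr(0<U_i<t)=t$. The case $t=1$ leaves no mass at the endpoints. Hence $U_i$ is uniform. $\square$

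### 3.2 Betting interpretation

Consider a ticket that pays $\varphi(v)$ when an opponent's quantile is $v$. If that quantile is uniform, the fair price of the ticket is $\int_0^1\varphi$. Identity (2) says that, in expectation, playing $W_\varphi$ amounts to buying two tickets at this price, and playing $W_{-\varphi}$ amounts to selling two. If the price is wrong, some agent can secure a profit, while every other agent can secure zero. A balanced budget cannot pay for this.

For example, take $\varphi(u)=u(1-u)$. Then $W_\varphi$ is the smaller of two independent uniform draws, and $W_{-\varphi}$ is the larger. They earn $\pm2\bigl(v(1-v)-\frac16\bigr)$ against $v$. The first exploits opponents who crowd the middle of the interval, and the second exploits opponents who crowd the ends.

The uniqueness argument never uses independence among $U_1,\dots,U_n$. It applies to any joint distribution of reports under which no agent gains by substituting an independent draw. So in every *coarse correlated equilibrium*, the report $r_i$ has marginal distribution $F_i$. This agrees with the general result of Cai et al. [10] for finite zero-sum polymatrix games.

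## 4 Mechanisms for truthful surveys

The survey mechanisms of [3] replace the unknown $F$ by an estimate $\tilde F$. Here $\tilde F(x)\in[0,1]$ is a measurable function of $x$ and of an unordered sample. It is assumed *unbiased*: $\mathbb E\,\tilde F(x)=F(x)$ for all $x$ when the sample consists of independent draws from $F$. The empirical distribution function is an example. Put

$$
L_{\tilde F}(x,y)=\operatorname{sgn}(y-x)+2\bigl(\tilde F(x)-\tilde F(y)\bigr).
$$

This expression is antisymmetric in $x$ and $y$. As $F$ is strictly increasing, averaging over the sample gives

$$
\mathbb E\,L_{\tilde F}(x,y)=K(F(x),F(y))\qquad\text{for all }x,y\in\mathcal I. \tag{4}
$$

The *basic survey mechanism* partitions the agents into at least two groups, each with at least two members. For a group $\mathcal G$, let $\tilde F_{\mathcal G}$ be the estimate computed from the reports outside $\mathcal G$. Agent $i\in\mathcal G$ receives

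$$
\Pi_i=\frac1{|\mathcal G|-1}\sum_{j\in\mathcal G\setminus\{i\}}L_{\tilde F_{\mathcal G}}(r_i,r_j).
$$

Two points in the statement of [3] need to be made precise. First, ranks are counted within the group, as the proof there requires. Second, anonymity holds when the partition is relabeled together with the agents, and it can fail if the partition is held fixed. For instance, take groups $\{1,2\}$ and $\{3,4\}$ and the empirical estimate. Agent 1 receives $1$ at the reports $(1,2,3,4)$, but $0$ at $(1,3,2,4)$.

**Theorem 2 (Lambert and Shoham).** *For regular $F$ and unbiased estimates, the basic survey mechanism is budget-balanced and accurate. It is anonymous provided the partition is relabeled together with the agents.*

*Proof.* Within a group, the terms for $(i,j)$ and $(j,i)$ cancel, which gives budget balance. Relabeling the agents and the partition only reindexes the sums.

For accuracy, let agent $i\in\mathcal G$ report $x$, and let all other reports be independent draws from $F$. By (4), averaging over the reports outside $\mathcal G$ turns the $j$th term of her payment into $K(F(x),F(r_j))$. Since $F(r_j)$ is uniform, this has mean zero by antisymmetry and (2) with $\varphi=0$. Every report is therefore a best response. $\square$

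The *trusted-survey mechanism* computes $\tilde F$ from a separate, nonempty set of trusted individuals. Their opinions are independent draws from $F$, independent of the agents' reports. Agent $i$ receives

$$
\Pi_i=\frac1{n-1}\sum_{j\ne i}L_{\tilde F}(r_i,r_j).
$$

**Theorem 3 (Lambert and Shoham).** *For $n\ge2$, regular $F$ and an unbiased estimate, the trusted-survey mechanism satisfies budget balance, anonymity and strong accuracy.*

The appendix deduces this from Theorem 1.

## 5 Conclusion

We have proved the main theorem of Lambert and Shoham in full from the identity (2) and the inequality (3). The only limit taken is the standard approximation of an indicator by continuous functions. The same argument determines the marginals of every coarse correlated equilibrium, and the survey guarantees follow by averaging over the estimate.

The proof relies on the payments being sums of pairwise terms. It would be interesting to know whether a similar choice of deviations shortens the analysis of contests with unequally spaced prizes, where this structure is absent.

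## Appendix: Proof of items 1–3 of Theorem 1

*Proof.*

1. In $\sum_i\Pi_i$, the terms $K(u_i,u_j)$ and $K(u_j,u_i)$ cancel.
2. When the $F_i$ coincide, permuting the reports permutes the quantiles, and hence the payments (1).
3. If $u>v$, then $K(u,v)=2(u-v)-1\in[-1,1]$. By antisymmetry, $|K|\le1$ on all of $[0,1]^2$. Each payment is an average of values of $K$. $\square$

## Appendix: Proof of Theorem 3

*Proof.* For each realization of the trusted opinions, all pairs of agents are scored by the same antisymmetric function $L_{\tilde F}$. This gives budget balance and anonymity. By (4), at every profile of reports, the payments averaged over the trusted opinions equal those in (1) with $F_1=\dots=F_n=F$. The two games thus have the same Nash equilibria, and item 4 of Theorem 1 gives strong accuracy. $\square$
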